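# THE COST OF HEDGING A LARGE BOOK OF OPTIONS WITH MARGIN REQUIREMENTS

Claude

*Autonomous unpublished manuscript*

This paper asks how much of the cost that margin requirements add to hedging survives when options on $n$ different stocks are hedged in one account. The market has constant coefficients, any number of common factors, idiosyncratic volatilities bounded away from zero, different borrowing and lending rates, and no interest on short-sale proceeds. For nonnegative European payoffs with uniformly linear growth and a common maturity, the minimal hedging cost is within $O(n^{2/3})$ of a sum of single-stock prices, computed from two shadow prices that depend only on the factors. The error is $O(\sqrt{n\log n})$ for independent stocks and $O(\sqrt n)$, which is sharp, for monotone payoffs. A large book of identical calls on identical equicorrelated stocks costs the Black–Scholes price per option if and only if the stocks are independent and the Black–Scholes hedge meets the margin requirement at inception. For identical digital options on independent identical stocks, with a single interest rate, the error is found exactly to leading order: it changes from a Pollaczek–Khinchine constant to a multiple of $n^{1/3}$ when the requirement starts to bind.

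Key Words: margin requirements, superreplication, face-lifting, diversification, mean field control, empirical processes

## 1. INTRODUCTION

Margin requirements apply to an account as a whole. A dealer who has written options on many stocks can therefore use the equity behind one hedge to meet the requirement on another. This matters because the leverage needed to replicate an out-of-the-money call grows without bound as maturity approaches, so that the Black–Scholes hedge of a single call violates any positive requirement with positive probability.

Two polar cases have been studied. Heath and Jarrow (1987) argue that the Black–Scholes price of a call survives if some investor always has enough spare equity. Cuoco and Liu (2000) allow the hedger no outside equity. Building on Cvitanić and Karatzas (1993) and Broadie, Cvitanić, and Soner (1998), they show that the payoff must then be replaced by a larger one, its *face-lift*. Their formula applies to a book of options, but only as a control problem with one state variable per stock.

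This paper asks whether a large book generates for itself the spare equity that Heath and Jarrow assume. We work in the market of Cuoco and Liu with constant coefficients, with one nonnegative payoff of linear growth per stock and a common maturity.

We show that, up to an error of order $n^{2/3}$, the account can be decentralized by an internal interest rate and an internal charge for margin, both of which ignore idiosyncratic shocks. With independent stocks these reduce to two numbers. With monotone payoffs the result takes a simple form: *average over idiosyncratic risk first, take the face-lift next, and average over systematic risk last*. For a book of identical calls on independent identical stocks, the cost per option is thus the face-lift of the Black–Scholes price, instead of the Black–Scholes price of the face-lift. In the numerical example of Cuoco and Liu, a 25 percent requirement raises the cost of one call from 8.23 to 9.90, while the cost per call in such a book tends to 8.23.

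With independent stocks and a single interest rate, we obtain two further results. For identical nondecreasing payoffs, under smoothness and nondegeneracy conditions, we find the leading term of the error. We also extend the decentralization to monotone path-dependent claims, and show that it fails for general ones.

We know of no earlier study of this limit. Later work on face-lifting, such as Schmock, Shreve, and Wystup (2002) and Chassagneux, Elie, and Kharroubi (2015), keeps the number of assets fixed. Decentralization by prices is familiar from weakly coupled dynamic programs (Adelman and Mersereau 2008).

The closest mathematical work is on mean field control. Lacker (2017) proves convergence. Cardaliaguet et al. (2023), Daudin, Delarue, and Jackson (2024), and Munoz (2026) obtain rates, the last of them optimal rates that allow for common noise. These rates, some of which are better than that of our Theorem 1, concern exchangeable particles and rewards that are Lipschitz in the empirical measure. Here every payoff may be different and discontinuous, and one control acts on all the stocks. Our proof instead bounds a Rademacher complexity through the dynamic programming recursion, in the way Bartlett and Mendelson (2002) treat the layers of a network. The second-order analysis uses the localization method of Kim and Pollard (1990). Its $n^{1/3}$ term is of the type found by Daniels and Skyrme (1985) for the maximum of a random walk.

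Section 2 sets up the model and Section 3 states the decentralization theorems. Section 4 works out examples and second-order terms. Section 5 considers path-dependent claims, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. THE ECONOMIC SETTING

*Securities Market.* There are $n\ge2$ stocks, which pay no dividends and satisfy
$$
dS_i/S_i=\mu_i\,dt+\beta_i^\top dB+s_i\,dw_i ,\qquad 0\le t\le T .
$$
Here $B$ is a $d$-dimensional Brownian motion of common factors, the $w_i$ are Brownian motions independent of each other and of $B$, and all coefficients are constant. The case $d=0$ is that of independent stocks. The hedger observes the prices. We write $\sigma_i^2=|\beta_i|^2+s_i^2$ and
$$
Z_i(t)=\log S_i(0)-\tfrac12\sigma_i^2t+\beta_i^\top B(t)+s_iw_i(t).
$$

*Trading Strategies and Margin Requirements.* These are as in Cuoco and Liu (2000). The lending and borrowing rates are constants $0\le r\le R$. The margin requirements on long and short positions are $\lambda_+\in(0,1)$ and $\lambda_->0$. Short-sale proceeds, and a fraction $\iota\in[0,1]$ of the margin on short positions, earn no interest. If $\theta_i$ is the amount invested in stock $i$, wealth satisfies
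$$
dW=\sum_i\theta_i\frac{dS_i}{S_i}+(r\ell^+-R\ell^-)\,dt-dD,\qquad \ell=W-\sum_i\theta_i^+-\iota\lambda_-\sum_i\theta_i^- ,
$$
where the nondecreasing process $D$ represents free disposal. The margin constraint is
$$
\lambda_+\sum_i\theta_i^++\lambda_-\sum_i\theta_i^-\le W. \tag{1}
$$

*The Book.* The hedger owes $\sum_i b_i(\log S_i(T))$ at time $T$. We denote by $P$ the infimum of the initial wealths from which this amount can be superreplicated.

**ASSUMPTION 1.** *Each $b_i$ is lower semicontinuous. There are constants $M,\bar s,\underline s>0$ such that, for all $i$,*
$$
0\le b_i(x)\le M(1+e^x),\qquad S_i(0)\le M,\qquad \underline s\le s_i\le\sigma_i\le\bar s .
$$

Unless otherwise stated, $C$ denotes a constant that depends only on $r,R,\iota,\lambda_\pm,T,M,\underline s,\bar s$. In particular, it does not depend on $n$ or $d$. Integrals without limits are over $[0,T]$. Define
$$
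I=[-\iota\lambda_-,1],\qquad J=[-\lambda_-,\lambda_+],\qquad b_i^a(x)=\sup_{y\in aJ}b_i(x+y)\quad(a\ge0).
$$
A *control* is a pair $(\rho,m)$, progressively measurable for the filtration of $(B,w)$, with $\rho\in[r,R]$ and $m_i\in\rho I$ for every $i$.

**PROPOSITION 1.** *We have*
$$
P=\sup_{(\rho,m)}\mathrm E\Big[\sup_{a\ge0}\,e^{-a-\int\rho}\sum_i b_i^a\Big(Z_i(T)+\int m_i\Big)\Big]. \tag{2}
$$

*Proof.* Let $K$ be the set of portfolio weights $\pi$ allowed by (1), and let $\ell(\pi)$ be the value of $\ell$ at $W=1$, $\theta=\pi$. For constant coefficients and a nonnegative lower semicontinuous payoff $b$, Theorem 4 of Cuoco and Liu (2000) states that
$$
P=\sup_m\mathrm E\big[e^{-\int k(m)}\,\hat b(S^m(T))\big].
$$
Here $S^m$ is the price process with expected returns $m$, the supremum is over adapted $m$ with $k(m)<\infty$, and
$$
k(m)=\sup_{\pi\in\mathbb R^n}\big[\pi^\top m+r\ell(\pi)^+-R\ell(\pi)^-\big],\qquad
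\hat b(S)=\sup_{y\in\mathbb R^n} b(Se^y)\,e^{-\sup_{\pi\in K}\pi^\top y}.
$$
Since $r\ell^+-R\ell^-=\min_{\rho\in[r,R]}\rho\ell$, the minimax theorem shows that $k(m)$ is the least $\rho\in[r,R]$ with $m\in(\rho I)^n$. Evaluation at the vertices of $K$ shows that $\sup_K\pi^\top y$ is the least $a$ with $y\in(aJ)^n$. This gives (2) for controls adapted to the $n$-dimensional Brownian motion that drives the prices. After a rotation, $(B,w)$ consists of that Brownian motion and an independent one. Conditioning on the latter shows that the larger filtration does not increase the supremum. □

The important feature of (2) is that $\rho$ and $a$ are common to all the stocks. They are the multipliers on the single cash balance and the single margin constraint.

## 3. COST OF HEDGING A LARGE BOOK

A *system of shadow prices* is a pair $\gamma=(\rho,a)$ that depends only on the factors. That is, $\rho$ is an $[r,R]$-valued process, progressively measurable for the filtration of $B$, and $a\ge0$ is a function of the path of $B$. The price of claim $i$ under $\gamma$ is
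$$
p_i(\gamma)=\sup_{m_i}\mathrm E\Big[e^{-a-\int\rho}\,b_i^a\Big(Z_i(T)+\int m_i\Big)\Big],
$$
where $m_i\in\rho I$ is progressively measurable for the filtration of $(B,w_i)$. No other stock enters this expression. Let
$$
\Pi=\sup_\gamma\sum_ip_i(\gamma).
$$
Proposition 1 implies $\Pi\le P$. The main result is a converse.

**THEOREM 1.** *Under Assumption 1, $\ 0\le P-\Pi\le Cn^{2/3}$.*

*Proof.* See the Appendix. □

**REMARK 1.** The inequality $\Pi\le P$ also holds for every part of the book. Hence a nearly optimal $\gamma$ allocates the cost among the claims so that no group of claims could be hedged separately for less than it is charged. The charges cover the total cost up to $O(n^{-1/3})$ per claim.

With independent stocks the shadow prices are deterministic, and two numbers describe them. For $\tau\in[0,T]$, let $\rho^\tau$ equal $r$ before $\tau$ and $R$ from $\tau$ on.

**THEOREM 2.** *Under Assumption 1, if $d=0$ then*
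$$
\Pi=\sup_{\tau\in[0,T],\ a\ge0}\ \sum_ip_i(\rho^\tau,a)
\qquad\text{and}\qquad 0\le P-\Pi\le C\sqrt{n\log n}.
$$

*Proof.* See the Appendix. □

Thus the internal rate need switch only once, from the lending rate to the borrowing rate. Each $p_i(\rho^\tau,a)$ is the value of a control problem in one dimension, whose HJB equation is
$$
u_t+\tfrac12s_i^2(u_{xx}-u_x)+\rho^\tau(u_x^++\iota\lambda_-u_x^--u)=0,\qquad u(T,\cdot)=e^{-a}b_i^a .
$$

Next, suppose that each $b_i$ is monotone, the direction being allowed to depend on $i$. This covers books of calls, puts, digitals, and vertical spreads. Put
$$
\bar b_i(x)=\mathrm E\,b_i(x+s_iw_i(T)),\qquad \bar Z_i=Z_i(T)-s_iw_i(T).
$$
Let $y_i(c,a)=c+\lambda_+a$ if $b_i$ is nondecreasing, and $y_i(c,a)=-\lambda_-(\iota c+a)$ otherwise.

**THEOREM 3.** *Under Assumption 1, if each $b_i$ is monotone then $0\le P-\Pi\le C\sqrt n$ and*
$$
\Pi=\sup_\rho\mathrm E\Big[\sup_{a\ge0}e^{-a-c}\sum_i\bar b_i\big(\bar Z_i+y_i(c,a)\big)\Big],\qquad c=\int\rho, \tag{3}
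$$
*where $\rho\in[r,R]$ is adapted to $B$. The order $\sqrt n$ cannot be improved in general, even when $d=0$ and the claims are identical.*

*Proof.* See the Appendix. □

When $R=r$, the outer supremum disappears and (3) is an explicit integral over $B(T)$.

## 4. EXPLICIT SOLUTIONS

### 4.1. A Book of Calls

Consider calls with a common strike on stocks with initial price $S$, volatility $\sigma$, and pairwise correlation $\varrho\in[0,1)$. Let $\mathrm{BS}(S,\sigma)$ be the Black–Scholes call price at the rate $R$. Let $L_\varrho$ be lognormal with mean one and log-variance $\varrho\sigma^2T$.

**COROLLARY 1.** *The cost per call is $p(\varrho)+O(n^{-1/2})$, where*
$$
p(\varrho)=\mathrm E\Big[\sup_{y\ge1}\,y^{-1/\lambda_+}\,\mathrm{BS}\big(ySL_\varrho,\ \sigma\sqrt{1-\varrho}\big)\Big].
$$
*The function $p$ is nondecreasing on $[0,1]$, and $p(1)$ is the cost of hedging one call in isolation. Moreover, $p(\varrho)=\mathrm{BS}(S,\sigma)$ if and only if*
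$$
\varrho=0\quad\text{and}\quad\lambda_+S\,\partial_S\mathrm{BS}(S,\sigma)\le\mathrm{BS}(S,\sigma). \tag{4}
$$

*Proof.* For a call, $e^{-c}b(x+c)$ is nondecreasing in $c$. Hence $\rho=R$ is optimal in (2) and (3). Setting $y=e^{\lambda_+a}$ gives the formula for $p(\varrho)$ and, for a single call, the value $p(1)$.

Realize $L_\varrho$ as an exponential Brownian martingale in the parameter $\varrho$. For each $y$, the expression under the supremum is then a martingale in $\varrho$. The supremum is a submartingale, so $p$ is nondecreasing.

The term with $y=1$ has mean $\mathrm{BS}(S,\sigma)$. If $0<\varrho<1$, it is strictly smaller than the supremum when $L_\varrho$ is small, because the call price is $o(S^{1/\lambda_+})$ as $S\downarrow0$. If $\varrho=1$, the same is true whenever that term is zero. If $\varrho=0$, the call price is log-concave in $\log S$, being a Gaussian convolution of a log-concave function. So $y=1$ is optimal exactly when the inequality in (4) holds. □

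Condition (4) tests the Black–Scholes hedge only at time zero. Take the parameters of Cuoco and Liu: price and strike $50$, $R=0.08$, $\sigma=0.40$, and $T=0.75$. The Black–Scholes price is $8.23$, and the inequality in (4) holds for $\lambda_+\le0.259$. For $\lambda_+=0.25$ we find $p(0)=8.23$ and $p(1)=9.90$. For $\lambda_+=0.50$ we find $p(0)=13.33$ and $p(1)=14.92$.

### 4.2. The Second-Order Term

Suppose now that $d=0$ and $R=r$, and that the stocks and payoffs are identical. Let $b$ be nondecreasing and continuously differentiable outside a finite set, with $b'(x)\le M(1+e^x)$ there. Let $f$ be the density of $X=Z_1(T)+rT$, and put
$$
\psi(a)=e^{-a-rT}\,\mathrm E\,b(X+\lambda_+a).
$$
Then $\psi$ is smooth and $\Pi=n\max_{a\ge0}\psi(a)$. The number $\chi=-\psi'(0)$ is the initial excess equity of the Black–Scholes hedge of one claim.

We assume that $\psi$ has a unique maximizer $a^*$ on $[0,\infty)$ and, writing $\kappa=-\psi''(a^*)$, that one of three cases holds:

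- *slack*: $a^*=0$ and $\chi>0$;
- *critical*: $a^*=0$, $\chi=0$, and $\kappa>0$;
- *binding*: $a^*>0$ and $\kappa>0$.

For calls and digital calls $(\log\psi)''<0$, so this assumption is always satisfied. Define
$$
q_J=\lambda_+e^{-2(a^*+rT)}\sum_x\big(b(x+)-b(x)\big)^2f(x-\lambda_+a^*),
$$
$$
q_C=e^{-2(a^*+rT)}\operatorname{Var}\big[(\lambda_+b'-b)(X+\lambda_+a^*)\big].
$$
Let $c_1$ and $c_2$ be the expected maxima of a Brownian motion minus $t^2/2$ over the half-line and the whole line. Janson, Louchard, and Martin-Löf (2010) give $c_1=0.6955\ldots$ and $c_2=0.9961\ldots$.

**THEOREM 4.** *Under the assumptions of this subsection, $P-\Pi$ behaves as follows as $n\to\infty$.*

| | slack | critical | binding |
|---|---|---|---|
| $b$ continuous | $\to0$ | $\to q_C/(4\kappa)$ | $\to q_C/(2\kappa)$ |
| $b$ discontinuous | $\to q_J/(2\chi)$ | $\sim c_1(q_J^2n/\kappa)^{1/3}$ | $\sim c_2(q_J^2n/\kappa)^{1/3}$ |

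*Proof.* See the Appendix. □

In the slack case $\Pi$ is the Black–Scholes price of the book, so the first column gives the *total* premium due to margin requirements. For calls it vanishes. For digital calls paying one dollar, let $u<1$ be the ratio of required margin to equity in the initial Black–Scholes hedge. The premium on the entire book then converges to
$$
e^{-rT}\,\frac{u}{2(1-u)} .
$$
Apart from discounting, this is the mean waiting time in an M/D/1 queue with utilization $u$. The options that end just out of the money play the role of arrivals, and the equity of those in the money plays the role of the server.

## 5. EXTENSIONS AND LIMITATIONS

Let $d=0$ and $R=r$, and keep the bounds on the stocks in Assumption 1. Suppose that claim $i$ is a Borel functional $\xi_i$ of the path $x$ of $\log S_i$, with $0\le\xi_i(x)\le M(1+e^{\max x})$. Theorem 1 of Cuoco and Liu (2000) gives
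$$
P=\sup_m\mathrm E^m\Big[e^{-rT-\int\alpha(m)}\sum_i\xi_i\Big]. \tag{5}
$$
Here $m$ is bounded and adapted, and $\mathrm E^m$ is the expectation under the equivalent measure that makes the expected returns equal to $m$. The discount rate in their theorem is $\max_{\pi\in K}[\pi^\top m+r\ell(\pi)]$. This equals $r+\alpha(m)$, where $\alpha(m)$ is the least $\alpha\ge0$ with $m\in(rI+\alpha J)^n$.

Even for one claim, (5) is in general a singular control problem. For a large book of monotone claims, such as Asian calls or one-touch options, it has an explicit solution. With $y_i$ defined as in Section 3 according to the direction of $\xi_i$, let
$$
Y_i(a)=\lim_{\varepsilon\downarrow0}\ \xi_i\Big(t\mapsto Z_i(t)+y_i\big(rt,\ a\min(t/\varepsilon,1)\big)\Big).
$$
This is the payoff when the price moves against the hedger immediately after time zero.

**THEOREM 5.** *In the setting of this section, if each $\xi_i$ is monotone for the pointwise order on paths, then*
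$$
0\le P-\sup_{a\ge0}e^{-a-rT}\sum_i\mathrm E\,Y_i(a)\le C\sqrt n .
$$

*Proof.* The limit defining $Y_i(a)$ is increasing, and $Y_i$ is nondecreasing in $a$. For the first inequality, take $\alpha=(a/\varepsilon)1_{[0,\varepsilon]}$, place each $m_i$ at the appropriate end of $rI+\alpha J$, and let $\varepsilon\downarrow0$.

For the second, fix $m$ and put $a=\int\alpha(m)$. Since $\alpha(m)$ is bounded, $\int_0^t\alpha(m)\le a\min(t/\varepsilon,1)$ for all $t$ once $\varepsilon$ is small enough. Hence $\xi_i\le Y_i(a)$, with $Z$ built from the Brownian motion of $\mathrm E^m$. It follows that
$$
P\le\mathrm E\sup_ae^{-a-rT}\sum_iY_i(a).
$$
Apply Lemma 1(ii) of the Appendix on each interval $[j,j+1]$. The errors sum to at most $\sum_jCe^{-(1-\lambda_+)j}\sqrt n$. □

Independence alone does not imply results of this kind. For a deterministic function $\alpha\ge0$, the natural decentralized price of a claim $\xi$ is
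$$
p(\alpha)=e^{-rT-\int\alpha}\sup_{m\in rI+\alpha J}\mathrm E^m[\xi].
$$

**PROPOSITION 2.** *Let $r=R=0$, $\lambda_\pm=\lambda$, $T=2$, and $s_i=1$. For every $\varepsilon>0$ there is a path-dependent claim $\xi$ with values in $\{0,1\}$ such that $\sup_\alpha p(\alpha)\le2\varepsilon$, whereas a book of $n$ copies on independent stocks costs at least $e^{-3}(1-\varepsilon)n$ for every $n$.*

*Proof.* Let $x(t)=\log S(t)+t/2$. Let $\zeta_k$ be the integral of the $k$th Rademacher function against $dx$ over $[0,1]$. Choose disjoint intervals $H_k\subset(1,2)$ so short that, with probability at least $1-\varepsilon$, all the increments of a Brownian motion over them are smaller than $\lambda$ in absolute value. Let $\xi=1$ if, for some $k$, both $\zeta_k>L$ and the increment of $x$ over $H_k$ exceeds $2\lambda$. Otherwise let $\xi=0$.

Fix a deterministic $\alpha$ with integral $a$. Outside an event of probability $\varepsilon$, only indices with $\int_{H_k}\alpha>1$ can trigger payment, and there are at most $a$ of them. For each, $\zeta_k>L$ has probability at most $\Phi(\lambda a-L)$, where $\Phi$ is the standard normal distribution function. Thus
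$$
p(\alpha)\le\varepsilon+ae^{-a}\Phi(\lambda a-L),
$$
which is at most $2\varepsilon$ for all $a$ if $L$ is large.

In (5), on the other hand, take $m=0$ on $[0,1]$. The $\zeta_k$ are then independent standard normal variables. So there is almost surely a first $k$ for which $\zeta_k>L$ for all $n$ stocks. If $k\le k_0$, take $m_i=3\lambda/|H_k|$ on $H_k$ for every $i$, and take $m=0$ otherwise. Letting $k_0\to\infty$ gives the lower bound. □

## 6. CONCLUDING REMARKS

For European options on different stocks, pooling removes the part of the margin premium that is due to idiosyncratic risk, and leaves a face-lift applied to prices conditional on the factors. For identical calls on identical equicorrelated stocks, the spare equity assumed by Heath and Jarrow arises within the book exactly under condition (4).

We have not determined the best exponent in Theorem 1, which lies between $1/2$ and $2/3$, nor whether the logarithm in Theorem 2 is needed. Nonconstant coefficients and claims on several stocks are not covered.

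## APPENDIX

Throughout, $\epsilon_1,\dots,\epsilon_n$ are independent symmetric signs. We put $F_i=M(1+e^{Z_i(T)})$. Assumption 1 gives, for any control,
$$
e^{-a-\int\rho}\,b_i^a\Big(Z_i(T)+\int m_i\Big)\le e^{-(1-\lambda_+)a}F_i,\qquad \mathrm EF_i^2\le C. \tag{6}
$$
In particular, $P\le Cn$. The following maximal inequality is of a standard type.

**LEMMA 1.** *Let $p\ge1$, and let $C_p$ denote a constant depending only on $p$.*

*(i) If $g_i$ are nondecreasing functions on an interval, with values in $[0,A_i]$, then*
$$
\mathrm E\sup_a\Big|\sum_i\epsilon_ig_i(a)\Big|^p\le C_p\Big(\sum_iA_i^2\Big)^{p/2}.
$$

*(ii) If $(g_i,A_i)$ are independent random pairs of this kind, then*
$$
\mathrm E\sup_a\Big|\sum_i\big(g_i(a)-\mathrm Eg_i(a)\big)\Big|^p\le C_p\,\mathrm E\Big(\sum_iA_i^2\Big)^{p/2}.
$$

*Proof.* For $a<a'$, the squared Euclidean distance between $g(a)$ and $g(a')$ is at most the increment of $\sum_iA_ig_i$. This function takes values in $[0,|A|^2]$. The curve $g$ is therefore covered by $1+|A|^2/\eta^2$ sets of diameter $\eta$. Dudley's entropy bound gives (i), and symmetrization gives (ii); see van der Vaart and Wellner (1996, Sections 2.2–2.3). □

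### Proof of Theorem 1

*Step 1: Discretization.* Fix $N\ge1$, and put $\delta=T/N$ and $t_k=k\delta$. Let $P^\delta$ be the value of (2) over controls that are constant on each $[t_k,t_{k+1})$, are known at $t_k$, and satisfy $m_i\in\{\rho,-\iota\lambda_-\rho\}$. We claim that
$$
P\le e^{C\delta}P^\delta. \tag{7}
$$
Given $(\rho,m)$, let $(\rho',\bar m)$ equal $(r,0)$ on the first interval. On each later interval, let it equal the average of $(\rho,m)$ over the preceding one. Then $\bar m_i\in\rho'I$ and $\int\rho'\le\int\rho$.

On $[t_k,t_{k+1})$, let $m_i'$ be the upper end of $\rho'I$ if $\int_0^{t_k}(m_i'-\bar m_i)\le0$, and the lower end otherwise. This running difference stays within $C\delta$, so $|\int m_i'-\int m_i|\le C\delta$. Since $J$ is a neighborhood of zero,
$$
b_i^a\Big(x+\int m_i\Big)\le b_i^{a+C\delta}\Big(x+\int m_i'\Big),
$$
and (7) follows.

*Step 2: The decentralized recursion.* We work with $n$-tuples $u=(u_1,\dots,u_n)$ of functions on $\mathbb R$. Write
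$$
(H_tu)_i(x)=\mathrm E\,u_i(x+s_iw_i(t)),\qquad \eta_i=\beta_i^\top B(\delta)-\tfrac12\sigma_i^2\delta .
$$
Let $\mathcal U_N$ consist of the tuples $(e^{-a}b_i^a)_i$ with $a\ge0$. For $k<N$, define two families by backward induction.

- $\mathcal V_k$ consists of the tuples $v_i(x)=\mathrm E[(H_\delta U)_i(x+\eta_i)]$, where $U$ is a Borel function of $B(\delta)$ taking finitely many values in $\mathcal U_{k+1}$.
- $\mathcal U_k$ consists of the tuples
$$
u_i(x)=e^{-\rho\delta}\max\{v_i(x+\rho\delta),\ v_i(x-\iota\lambda_-\rho\delta)\},\qquad v\in\mathcal V_k,\ \rho\in[r,R].
$$

All these functions lie between $0$ and $C(1+e^x)$. Those in $\mathcal V_k$ are smooth, and those in $\mathcal U_k$ are continuous for $k<N$. This, together with the left-continuity of $b_i^a$ in $a$, allows the suprema below to be taken over countable subfamilies.

Put $V_k(y)=\sup_{u\in\mathcal U_k}\sum_iu_i(y_i)$. An element $u$ of $\mathcal U_0$ specifies a system of shadow prices $\gamma$, and $u_i(Z_i(0))$ is the reward of a feedback control that is admissible in $p_i(\gamma)$. Therefore
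$$
V_0(Z(0))\le\Pi. \tag{8}
$$

*Step 3: A complexity bound.* For $y,\omega\in\mathbb R^n$, let
$$
\varphi(y,\omega)=\Big(\sum_i\omega_i^2(1+e^{2y_i})\Big)^{1/2},
$$
and write $\varphi(y)$ when all $\omega_i=1$. For a family $\mathcal F$ of tuples, let $\|\mathcal F\|$ be the least constant such that
$$
\mathrm E\sup_{u\in\mathcal F}\Big|\sum_i\epsilon_i\omega_iu_i(y_i)\Big|\le\|\mathcal F\|\,\varphi(y,\omega)\qquad\text{for all }y,\omega .
$$
This quantity obeys three rules.

(a) It is subadditive. It does not increase if each tuple may be multiplied by a scalar in $[0,1]$.

(b) Taking positive parts at most doubles it. This is the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12), applied after absorbing the signs of the $\omega_i$ into the $\epsilon_i$.

(c) Let $(\Lambda_i,\zeta_i)_{i\le n}$ be random variables. The tuples $x\mapsto\mathrm E[\Lambda_iU_i(x+\zeta_i)]$, with $U$ any random element of $\mathcal F$, form a family of size at most
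$$
\|\mathcal F\|\,\max_i\max\big(\mathrm E\Lambda_i^2,\ \mathrm E\Lambda_i^2e^{2\zeta_i}\big)^{1/2}.
$$
To see this, move the supremum inside the expectation, apply the definition, and use Jensen's inequality.

Let $\partial$ denote differentiation in $x$. Rule (c) with $\zeta_i=s_iw_i(t)$ and $\Lambda_i=w_i(t)/(s_it)$ gives
$$
\|\partial H_t\mathcal F\|\le Ct^{-1/2}\|\mathcal F\|,\qquad 0<t\le T. \tag{9}
$$
Lemma 1(i), applied for $a\in[j,j+1]$, gives
$$
\|\mathcal U_N\|\le\sum_{j\ge0}Ce^{-(1-\lambda_+)j}\le C. \tag{10}
$$

Put $G_k=\|\partial\mathcal V_k\|$. An element of $\mathcal U_k$, $k<N$, can be written as
$$
u=e^{-\rho\delta}(v+z),\qquad z=D_1v+(D_2v-D_1v)^+,
$$
where $D_1v=v(\cdot+\rho\delta)-v$ and $D_2v=v(\cdot-\iota\lambda_-\rho\delta)-v$. Now
$$
D_1v(x)=\int_0^{R\delta}1_{\{t\le\rho\delta\}}\,\partial v(x+t)\,dt,
$$
and $D_2v$ has a similar representation. By rules (a)–(c), the family $\mathcal Z_k$ of all such $z$ satisfies
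$$
\|\mathcal Z_k\|\le C\delta G_k. \tag{11}
$$
Rule (c) with $\Lambda_i=1$ and $\zeta_i=\eta_i$ gives
$$
\|\partial H_t\mathcal V_k\|\le e^{C\delta}\|\partial H_{t+\delta}\,\mathcal U_{k+1}\|.
$$
If $k+1<N$, then (9) and (11) bound the last norm by
$$
\|\partial H_{t+\delta}\mathcal V_{k+1}\|+C(t+\delta)^{-1/2}\,\delta G_{k+1}.
$$
If $k+1=N$, then (9) and (10) bound it by $C(t+\delta)^{-1/2}$. Iterating from $t=0$, we obtain
$$
G_k\le C(T-t_k)^{-1/2}+C\sum_{k<l<N}\delta\,(t_l-t_k)^{-1/2}G_l .
$$
Substitute this inequality into itself and use $\sum_{0<l<j}(l(j-l))^{-1/2}\le\pi$. The result is
$$
G_k\le C(T-t_k)^{-1/2}+C\sum_{k<l<N}\delta G_l .
$$
Gronwall's lemma then yields
$$
G_k\le C(T-t_k)^{-1/2}. \tag{12}
$$

*Step 4: The value of observing idiosyncratic shocks.* Let $\zeta_i=s_iw_i(\delta)$. We claim that, for $k<N$,
$$
\mathrm E\,V_{k+1}(y+\zeta)\le\sup_{u\in\mathcal U_{k+1}}\sum_i(H_\delta u)_i(y_i)+C(N-k)^{-1/2}\varphi(y). \tag{13}
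$$
Let $\zeta'$ be an independent copy of $\zeta$. By symmetrization, the left side exceeds the first term on the right by at most
$$
\mathrm E\sup_{u\in\mathcal U_{k+1}}\Big|\sum_i\epsilon_i\big(u_i(y_i+\zeta_i)-u_i(y_i+\zeta_i')\big)\Big| .
$$
If $k+1=N$, this is at most $C\varphi(y)$ by (10). Otherwise write $u=e^{-\rho\delta}(v+z)$. By (11), the terms in $z$ contribute at most $C\delta G_{k+1}\varphi(y)$. For the terms in $v$, use
$$
v_i(y_i+\zeta_i)-v_i(y_i+\zeta_i')=(\zeta_i-\zeta_i')\int_0^1\partial v_i\big(y_i+t\zeta_i+(1-t)\zeta_i'\big)\,dt .
$$
Applying the definition of $G_{k+1}$ with $\omega=\zeta-\zeta'$ shows that they contribute at most $C\sqrt\delta\,G_{k+1}\varphi(y)$. Together with (12), this proves (13).

Replace $y$ by $y+\eta$ in (13) and integrate over $B(\delta)$. The supremum can be taken along a sequence of elements of $\mathcal U_{k+1}$, and choosing the best among finitely many of them defines an admissible $U$. By monotone convergence,
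$$
\mathrm E\,V_{k+1}(y+\eta+\zeta)\le\sup_{v\in\mathcal V_k}\sum_iv_i(y_i)+C(N-k)^{-1/2}\varphi(y).
$$
Take a control that is admissible for $P^\delta$, and let $X(t)=Z(t)+\int_0^tm$. The last inequality and the definition of $\mathcal U_k$ give
$$
\mathrm E\big[e^{-\rho(t_k)\delta}V_{k+1}(X(t_{k+1}))\,\big|\,\mathcal F_{t_k}\big]\le V_k(X(t_k))+C(N-k)^{-1/2}\varphi(X(t_k)),
$$
where $\mathcal F_t$ is the filtration of $(B,w)$. We have $\mathrm E\,\varphi(X(t_k))\le C\sqrt n$. Summing over $k$ and using (8) gives $P^\delta\le\Pi+C\sqrt{nN}$. By (6) and (7),
$$
P\le\Pi+C\sqrt{nN}+Cn/N .
$$
Choose $N=\lceil n^{1/3}\rceil$. □

### Proof of Theorem 2

*Step 1: Postponing the high rate.* Fix a control $(\rho,m)$ and a time $\tau$. We construct a control $(\rho^\tau,m^\tau)$ such that
$$
\int m_i^\tau=\int m_i\quad\text{on the event }\Big\{\int\rho\le\int\rho^\tau\Big\}. \tag{14}
$$
Write $m_i=\rho e_i$ with $e_i\in I$, and put
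$$
c(t)=\int_0^t(\rho-r),\qquad c^*(t)=(R-r)(t-\tau)^+,\qquad \bar c=\max(c,c^*).
$$
Where $c^*>c$, the derivative of $\bar c$ is $R-r$. Hence $d\bar c\ge dc$. Define
$$
D_i(t)=\int_0^Te_i(s)\,1_{\{\bar c(s)<c^*(t)\}}\,dc(s).
$$
The integrand vanishes for $s\ge t$, so $D_i$ is adapted. Since $dc\le d\bar c$ and $0\in I$,
$$
D_i(t')-D_i(t)\in\big(c^*(t')-c^*(t)\big)I\qquad(t<t').
$$
Thus $m_i^\tau=re_i+\dot D_i$ takes values in $\rho^\tau I$. On the event in (14) we have $\bar c(T)=c^*(T)$, so $D_i(T)=\int e_i\,dc$. This proves (14).

The process $m_i^\tau$ is built from $\rho$ and $m_i$ only. For deterministic $\rho$, choose $\tau$ with $\int\rho^\tau=\int\rho$. Then $p_i(\rho,a)\le p_i(\rho^\tau,a)$ for all $i$, which proves the formula for $\Pi$.

*Step 2: A product inequality.* For any control $(\rho^\tau,m)$ and nonnegative lower semicontinuous $f_i$,
$$
\mathrm E\prod_if_i\Big(Z_i(T)+\int m_i\Big)\le\prod_i\sup_{m_i'}\mathrm Ef_i\Big(Z_i(T)+\int m_i'\Big), \tag{15}
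$$
where $m_i'\in\rho^\tau I$ is adapted to $w_i$ alone.

By monotone approximation we may assume that the $f_i$ are bounded and Lipschitz. By density we may then assume that $m$ is a step process on a grid $(t_k)$ containing $\tau$. Let $u_{i,k}$ be the value function at $t_k$ of the $i$th single-stock problem restricted to step controls. Given $\mathcal F_{t_k}$, the next increments of $Z_i+\int_0^\cdot m_i$ are independent across $i$. Hence $\prod_iu_{i,k}(Z_i(t_k)+\int_0^{t_k}m_i)$ is a supermartingale, which gives (15).

*Step 3: A finite maximum.* Let $\Gamma$ be the set of pairs $(\tau,a)=(jT/n,\ l/n)$ with $0\le j\le n$ and $0\le l\le n^2$. Fix a control, and for $g=(\tau,a)\in\Gamma$ put
$$
Y_i^g=e^{-a-\int\rho^\tau}\,b_i^a\Big(Z_i(T)+\int m_i^\tau\Big)\le F_i .
$$
Round $\int\rho$ and $a\le n$ upward to the grid, and use (14). For $a>n$, use (6). The random variable in (2) is then at most
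$$
e^{C/n}\max_{g\in\Gamma}\sum_iY_i^g+e^{-(1-\lambda_+)n}\sum_iF_i .
$$
For $\eta>0$, (15) gives
$$
\mathrm E\prod_i(1+\eta Y_i^g)\le\prod_i\big(1+\eta\,p_i(\rho^\tau,a)\big)\le e^{\eta\Pi}.
$$
As in Catoni (2012), we pass from sums to products, using $y\le\eta^{-1}\log(1+\eta y)+\eta y^2/2$ for $y\ge0$. By Jensen's inequality,
$$
\mathrm E\max_g\sum_iY_i^g\le\frac1\eta\log\sum_g\mathrm E\prod_i(1+\eta Y_i^g)+C\eta n\le\Pi+\frac{\log|\Gamma|}{\eta}+C\eta n .
$$
Choose $\eta=\sqrt{(\log n)/n}$. □

### Proof of Theorem 3

By monotonicity, the best $m_i$ is the upper end of $\rho I$ if $b_i$ is nondecreasing and the lower end otherwise. This holds both in (2) and in $p_i(\gamma)$. Integrating out $w_i$ gives (3), while
$$
P=\sup_\rho\mathrm E\Big[\sup_ae^{-a-c}\sum_ib_i\big(Z_i(T)+y_i(c,a)\big)\Big].
$$
Conditioning on $w$ shows that (3) is unchanged if $\rho$ may depend on $w$. It therefore suffices to compare the two integrands uniformly in $(c,a)$.

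For the nondecreasing payoffs put $y=c+\lambda_+a$, so that $e^{-a-c}\le Ce^{-y/\lambda_+}$. Apply Lemma 1(ii), conditionally on $B$, to the processes $y\mapsto b_i(Z_i(T)+y)$ on $[j,j+1]$. Their bounds are $e^{j+1}F_i$. The resulting errors have total expectation at most
$$
C\sum_je^{-j/\lambda_+}e^{j}\sqrt n\le C\sqrt n .
$$
For the other payoffs put $y=\iota c+a$, so that $e^{-a-c}\le e^{-y}$. The same argument applies to $y\mapsto b_i(Z_i(T)-\lambda_-y)$, with bounds $F_i$.

For sharpness, take $d=0$, $r=R=0$, identical stocks with $\mathrm EZ_i(T)=0$, and
$$
b(x)=1_{\{x>-\lambda_+\}}+h\,1_{\{x>2\lambda_+\}} .
$$
Let $\psi$ be as in Section 4.2. If the volatility is small, then $\psi(1)<\psi(0)$ for all $h\in[0,e^4]$. Moreover, the maximum of $\psi$ over $[0,1]$ exceeds that over $[1,\infty)$ when $h=0$, and is smaller when $h=e^4$. So for some $h$ there are two maximizers $a_1<1<a_2$. Then
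$$
P-\Pi\ge\tfrac12\,\mathrm E\Big|\sum_i\Big(e^{-a_1}b(Z_i(T)+\lambda_+a_1)-e^{-a_2}b(Z_i(T)+\lambda_+a_2)\Big)\Big| .
$$
The summands are independent, identically distributed, bounded, centered, and nonconstant. The right side is therefore of order $\sqrt n$. □

### Proof of Theorem 4

In this proof constants may depend on $b$ and on the law of $X$. Let $X_i=Z_i(T)+rT$, $Y_i(a)=e^{-rT}b(X_i+\lambda_+a)$, and
$$
\Xi_n(a)=\sum_i\big(e^{-a}Y_i(a)-e^{-a^*}Y_i(a^*)\big),\qquad \tilde\Xi_n=\Xi_n-\mathrm E\,\Xi_n .
$$
Then $P-\Pi=\mathrm E\sup_{a\ge0}\Xi_n(a)$.

*Step 1: Fluctuations.* Let $A\subset[0,a^*+1]$ be an interval of length $h$. On $A$, the process $e^{-a}Y_i(a)$ is, up to its initial value, the difference of the nondecreasing processes $\int^ae^{-t}\,dY_i(t)$ and $\int^ae^{-t}Y_i(t)\,dt$. Their increments over $A$ are at most
$$
Ch(1+e^{X_i})+C\,1_{\{X_i+\lambda_+A\text{ contains a jump of }b\}} .
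$$
The event in the indicator has probability at most $Ch$. Lemma 1(ii) with $p=4$ therefore gives
$$
\mathrm E\sup_{a,a'\in A}|\tilde\Xi_n(a)-\tilde\Xi_n(a')|^4\le
\begin{cases}C(n^2h^2+nh)&\text{in general},\\ Cn^2h^4&\text{if $b$ is continuous.}\end{cases} \tag{16}
$$
Applying the lemma on unit intervals, as before, also gives $\mathrm E\sup_{a\ge0}|\tilde\Xi_n(a)|^4\le Cn^2$.

*Step 2: Localization.* Put $\Theta_n(t)=\Xi_n(a^*+h_nt)/k_n$ for $a^*+h_nt\ge0$, with the following scales:

- Case I (slack): $h_n=n^{-1}$ and $k_n=1$.
- Case II (not slack, $b$ discontinuous): $h_n=n^{-1/3}$ and $k_n=n^{1/3}$.
- Case III (not slack, $b$ continuous): $h_n=n^{-1/2}$ and $k_n=1$.

By the assumptions on $\psi$, there is a $c>0$ such that $\mathrm E\,\Xi_n(a)\le-cn\min(|a-a^*|,1)^\nu$, where $\nu=1$ in Case I and $\nu=2$ otherwise. We use the inequality $(x-y)^+\le x^4/y^3$ for $y>0$. It shows first that the expected positive part of the supremum of $\Xi_n$ over $|a-a^*|\ge1$ is $O(1/n)$.

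In the remaining range, consider the set $2^j\le|t|\le2^{j+1}$, with $j\ge0$. There $\mathrm E\,\Theta_n\le-c2^{\nu j}$. By (16), the fourth moment of the supremum of $|\Theta_n-\mathrm E\,\Theta_n|$ on this set is at most $C4^j$ in Cases I and II, and at most $C16^j$ in Case III. In every case the set contributes at most $C2^{-j}$. Hence, for $L\ge1$,
$$
\mathrm E\Big(\sup_{|t|\ge L}\Theta_n(t)\Big)^+\le C/L+O(1/n). \tag{17}
$$
Also, $\sup_{|t|\le L}\Theta_n$ is nonnegative and is bounded in $L^4$ by (16). It remains to find its limit in law.

*Step 3: The local limits.* In Case I, for each jump point $x$, the values of $t$ at which some $X_i+\lambda_+t/n$ crosses $x$ converge to a Poisson process of rate $\lambda_+f(x)$. These limits are independent for different $x$. The continuous part of $\Theta_n$ converges to a linear function by the law of large numbers. Thus the finite-dimensional distributions converge to those of a compound Poisson process with drift, $\Theta$, which has positive jumps, mean $-\chi t$, and variance $q_Jt$. Furthermore, for $t<t'\le L\le n$,
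$$
\Theta_n(t')\ge\Theta_n(t)-(t'-t)\,n^{-1}\sum_iY_i(1).
$$
The supremum over $[0,L]$ is therefore approximated, uniformly in $n$, by the maximum over a fine grid, and so converges in law. The Pollaczek–Khinchine formula (Asmussen 2003, Chapter VIII) gives $\mathrm E\sup_{t\ge0}\Theta(t)=q_J/(2\chi)$. This is zero when $b$ is continuous.

In Cases II and III, $\mathrm E\,\Theta_n(t)\to-\kappa t^2/2$ locally uniformly. In Case II, an increment of $\Theta_n$ over an interval of length $\Delta$ has variance tending to $q_J\Delta$. Increments over disjoint intervals are asymptotically uncorrelated, since for large $n$ each stock crosses at most one jump. Lyapunov's condition holds because $nh_n/k_n^4\to0$. The finite-dimensional limit is therefore
$$
\Theta(t)=\sqrt{q_J}\,\tilde w(t)-\kappa t^2/2,
$$
where $\tilde w$ is a two-sided Brownian motion.

In Case III, $e^{-a}Y_i(a)$ is differentiable in $L^2$ at $a^*$, and its derivative has variance $q_C$. The finite-dimensional limit is
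$$
\Theta(t)=\sqrt{q_C}\,Gt-\kappa t^2/2,
$$
where $G$ is standard normal.

In both cases, divide $[-L,L]$ into cells of length $\varepsilon$ and sum (16) over the cells. The largest oscillation of $\Theta_n-\mathrm E\,\Theta_n$ within a cell then has fourth moment at most $CL\varepsilon+o(1)$. So the suprema over $|t|\le L$ converge in law.

The limiting domain is the half-line in the critical case and the whole line in the binding case. In Case II, Brownian scaling shows that $\mathrm E\sup\Theta$ equals $c_1(q_J^2/\kappa)^{1/3}$ or $c_2(q_J^2/\kappa)^{1/3}$, respectively. In Case III it equals $q_C/(4\kappa)$ or $q_C/(2\kappa)$. Letting $n\to\infty$ and then $L\to\infty$, and using (17), gives $(P-\Pi)/k_n\to\mathrm E\sup\Theta$ in all three cases. □
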